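\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Mz}{\mathbb{M}_0}
\newcommand{\Mf}{\mathcal{M}_{\mathrm{f}}}

\begin{document}

\title{A direct proof that the Poisson log-likelihood elicits the intensity of a point process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forecasts of random point patterns are often ranked by a Poisson log-likelihood, even when the points are strongly clustered. Brehmer, Gneiting, Herrmann, Marzocchi, Schlather and Strokorb justified this practice by showing that the resulting score is strictly consistent for cell expectations and for the intensity, whatever the dependence between the points. We obtain both statements from a single identity. The proof uses only the inequality $\log t \le t-1$ and the definition of the intensity. It needs no normalization, no earlier result on scoring functions, and no integrability assumption on the scores. We also give short, self-contained proofs of their general construction of intensity scores and of their limit theorem for fine grids.
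\end{abstract}

\section{Introduction}

Forecasts of earthquakes, wildfires or infections commonly state how many events are to be expected in each part of a region. In the language of point processes, such a forecast is a report of the intensity measure. When several reports compete, a criterion is needed to rank them. Seismologists use a sum of Poisson log-likelihoods over grid cells for this purpose \citep{Schorlemmer2007}. Since earthquakes cluster, one may ask whether this criterion still favours the correct report.

\citet{Brehmer2024a} answer this question in the affirmative, within the theory of consistent scoring functions \citep{GneitingRaftery2007,Gneiting2011}. Their main finding is that the negative Poisson log-likelihood is strictly consistent for the cell expectations and for the intensity of an arbitrary point process (their Section~5.3 and Proposition~3). To prove the latter, they split the intensity into shape and total mass, construct a general score from one component for each (their Proposition~2), and insert two scoring functions whose strict consistency is known. A limit theorem (their Proposition~4) links the gridded and the continuous score. In subsequent work, \citet{Brehmer2024b} base the statement for cells on the representation of \citet{Savage1971}. A complementary approach, which scores the distributions of summary statistics, is due to \citet{Heinrich2024}.

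The purpose of this note is to prove the main finding directly. We show that the excess score of a report over the truth is a nonnegative random variable plus a random variable of mean zero. This treats cells and intensities at once, and the consistency of the two scoring functions that were previously needed as input follows as a special case. So that no generality is lost, we prove Propositions~2 and~4 of \citet{Brehmer2024a} as well, using only basic measure theory.

The ingredients are classical. That the Poisson likelihood remains useful for estimating the intensity of non-Poisson processes is known from \citet{Schoenberg2005} and \citet{Waagepetersen2007}. The bound $\log t \le t-1$ is the textbook route to Gibbs' inequality, and it occurs in point process likelihood theory in \citet{Ogata1978}. The view of scores as affine functions, which we use for the general construction, is developed by \citet{FrongilloKash2021}. Our treatment of fine grids adapts an argument of \citet{AndersenJessen1948}.

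Section~\ref{sec:scoring} fixes terminology. Section~\ref{sec:patterns} contains the proof of the main theorem, followed by the general construction. Section~\ref{sec:grids} deals with the refinement of grids, and Section~\ref{sec:discussion} compares the arguments with the original ones.

\section{Scoring functions and consistency} \label{sec:scoring}

Consider a class $\cF$ of distributions on an observation domain $\sO$, a set $\sA$ of reports, and a functional $T : \cF \to \sA$. Following \citet{Gneiting2011}, we assess a report $x$ against an outcome $y$ by a penalty $S(x,y)$. Unless stated otherwise, a \textit{scoring function} $S$ is real-valued and integrable in $y$ under every $F \in \cF$. It is \textit{consistent} for $T$ if
\begin{equation} \label{eq:consistency}
\E_F \big[ S(x,Y) - S(T(F),Y) \big] \ge 0 \qquad \text{for all } x \in \sA, \ F \in \cF,
\end{equation}
and \textit{strictly consistent} if, moreover, the expectation is positive whenever $x \neq T(F)$. Condition~\eqref{eq:consistency} can be meaningful even if the two scores are not separately integrable. For the Poisson score we verify it in this wider sense, which contains the usual one.

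If $f : [0,\infty) \to \real$ is convex and $f'(x) \in \real$ is a subgradient of $f$ at $x$ for each $x$, the associated \textit{Bregman function} is $b(x,y) = -f(x) - f'(x)(y-x)$. The definition of a subgradient reads
\begin{equation} \label{eq:subgradient}
b(x,y) \ge b(y,y).
\end{equation}
For strictly convex $f$ the function $b$ is called \textit{strict}. In that case equality in~\eqref{eq:subgradient} forces $x=y$, because a convex function that meets a supporting line at two points is affine between them.

\section{Consistent scoring functions for the intensity} \label{sec:patterns}

\subsection{Technical setting}

Let $\cX \subseteq \real^d$ be a Borel set. A point pattern is a finite counting measure $\varphi = \sum_{i=1}^n \delta_{y_i}$ on $\cX$, so that $\int h \dd\varphi = \sum_{i=1}^n h(y_i)$. Repeated points and the empty pattern are allowed. We write $\Mz$ for the space of patterns and $|W| = W(\cX)$ for the total mass of a measure $W$. Throughout, $\Phi$ is a random element of $\Mz$ whose \textit{intensity measure} $\Lambda(B) = \E \Phi(B)$ is finite. Nothing else is assumed about its distribution.

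The only fact about point processes that enters the consistency proofs is Campbell's formula
\begin{equation} \label{eq:Campbell}
\E \int h \dd\Phi = \int h \dd\Lambda .
\end{equation}
For indicators this is the definition of $\Lambda$. Linearity and monotone convergence extend it to all measurable $h : \cX \to [0,\infty]$, and taking positive and negative parts covers $\Lambda$-integrable $h$. Note also that a set of $\Lambda$-measure zero almost surely contains no point of $\Phi$.

\subsection{Poisson score}

Fix a reference measure $\mu$ on $\cX$, and let an intensity measure be reported through a $\mu$-integrable density $w : \cX \to [0,\infty)$. The \textit{Poisson score} of this report is
\begin{equation} \label{eq:Poisson}
S_\mu(w,\varphi) = \int w \dd\mu - \int \log w \dd\varphi \ \in \ (-\infty,\infty].
\end{equation}
For Lebesgue measure $\mu$, the following theorem yields Proposition~3 of \citet{Brehmer2024a}.

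\begin{theorem}[strict consistency of the Poisson score] \label{thm:main}
Suppose that $\Lambda$ has density $\lambda : \cX \to [0,\infty)$ with respect to $\mu$. For every report $w$, the expectation
\[
\E \big[ S_\mu(w,\Phi) - S_\mu(\lambda,\Phi) \big]
\]
exists in $[0,\infty]$, and it is zero if and only if $w = \lambda$ $\mu$-almost everywhere. Thus $S_\mu$ is strictly consistent for the intensity measure.
\end{theorem}

\begin{proof}
Put $r = w/\lambda$ on $\{\lambda>0\}$ and $r=1$ elsewhere. Almost surely $\Phi$ has no point in $\{\lambda=0\}$, and then
\[
S_\mu(w,\Phi) - S_\mu(\lambda,\Phi)
= \int (r-1-\log r) \dd\Phi - \int (r-1) \dd\Phi + \int (w-\lambda) \dd\mu .
\]
The first integrand is nonnegative and vanishes only where $r=1$. The second is $\Lambda$-integrable, since $r\lambda \le w$, and its $\Lambda$-integral is $\int_{\{\lambda>0\}} (w-\lambda) \dd\mu$. By~\eqref{eq:Campbell}, the expectation therefore equals
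\begin{equation} \label{eq:divergence}
\int (r-1-\log r) \, \lambda \dd\mu + \int_{\{\lambda=0\}} w \dd\mu .
\end{equation}
Both terms are nonnegative. The first is zero exactly when $w=\lambda$ $\mu$-almost everywhere on $\{\lambda>0\}$, and the second exactly when this holds on $\{\lambda=0\}$.
\end{proof}

The quantity~\eqref{eq:divergence} is the $I$-divergence of $\lambda$ and $w$, see \citet{Csiszar1991}. It coincides with the Kullback--Leibler divergence between Poisson processes with these intensities \citep[Theorem~5.2]{Leskela2024}, although the proof has no use for this fact. The statement on grid cells is obtained by a different choice of~$\mu$.

\begin{example}[cell expectations] \label{ex:cells}
Let $\cT = \{B_1,\ldots,B_k\}$ be a partition of $\cX$ into Borel sets. Up to a term that does not involve the report, earthquake likelihood model testing assigns to expected counts $x_1,\ldots,x_k \ge 0$ the penalty
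\[
S^{\cT}_{\mathrm{cell}}(x_1,\ldots,x_k,\varphi) = \sum_{i=1}^k \big( x_i - \varphi(B_i) \log x_i \big),
\]
where $0 \log 0 = 0$. This is the Poisson score for counting measure on $\{1,\ldots,k\}$, evaluated at the pattern $\sum_i \varphi(B_i)\delta_i$. By Theorem~\ref{thm:main} it is strictly consistent for $(\E\Phi(B_1),\ldots,\E\Phi(B_k))$.
\end{example}

Taking the difference before the expectation also covers intensities that the usual integrability assumption excludes.

\begin{example}[infinite expected scores]
Let $\mu$ be Lebesgue measure on $(0,1/2)$ and $\lambda(y) = 1/(y \log^2 y)$. Then $\lambda>1$ and $\int \lambda \dd\mu < \infty$, but $\int \lambda \log\lambda \dd\mu = \infty$. The reports $\lambda$ and $2\lambda$ both have expected score $-\infty$. Their score difference nevertheless identifies the correct one, since by~\eqref{eq:divergence} its mean is $(1-\log 2)|\Lambda| > 0$.
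\end{example}

\subsection{Shape and total mass}

Although it is no longer needed for the Poisson score, the general construction in Proposition~2 of \citet{Brehmer2024a} is of interest in its own right. Let $\Mf$ be a set of finite measures on $\cX$ that contains the intensity measures under consideration. For $W \neq 0$ put $W^* = W/|W|$. If the zero measure belongs to $\Mf$, let $0^*$ be any fixed probability measure, so that $W = |W| \, W^*$ in all cases. The score below is affine in the observation, and so the random pattern can simply be replaced by its mean.

\begin{prop} \label{prop:general}
Let $S'$ be a consistent scoring function for the identity on $\cF = \{W^* \mid W \in \Mf\}$, let $b$ be a Bregman function, and let $c>0$. Then
\[
S(W,\varphi) = \int S'(W^*,y) \dd\varphi(y) + c \, b(|W|,|\varphi|), \qquad W \in \Mf, \ \varphi \in \Mz,
\]
is a consistent scoring function for the intensity measure. If $S'$ is strictly consistent and $b$ is strict, then $S$ is strictly consistent.
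\end{prop}

\begin{proof}
Up to an additive constant, $S(W,\varphi)$ is the $\varphi$-integral of the $\Lambda$-integrable function $S'(W^*,\cdot) - c f'(|W|)$. Hence~\eqref{eq:Campbell} gives
\[
\E S(W,\Phi) = |\Lambda| \int S'(W^*,y) \dd\Lambda^*(y) + c \, b(|W|,|\Lambda|).
\]
The report $W=\Lambda$ minimizes the first summand by assumption and the second by~\eqref{eq:subgradient}. Any other minimizer must also minimize both. In the strict case it thus satisfies $|W|=|\Lambda|$ and, unless $|\Lambda|=0$, also $W^*=\Lambda^*$. Either way $W=\Lambda$.
\end{proof}

\section{Earthquake likelihood model testing on fine grids} \label{sec:grids}

It remains to connect the cell score of Example~\ref{ex:cells} with its continuous counterpart. In this section $\cX$ is bounded, $\mu$ is Lebesgue measure, and $|B|=\mu(B)$ for a set $B$. Let $\cT_n = \{B_1^{(n)},\ldots,B_{k_n}^{(n)}\}$, $n \in \nat$, be Borel partitions of $\cX$ whose cells together generate the Borel $\sigma$-algebra. We assume the sequence to be \textit{dissecting}: each partition refines its predecessor, and any two distinct points eventually lie in different cells.

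For an integrable function $w$, let $w_n(y)$ be the average of $w$ over the cell of $\cT_n$ that contains $y$. All these averages are defined outside the union of the cells of volume zero, which is a null set. \citet{Brehmer2024a} quote their convergence from \citet[Lemma~A1.6.III]{DVJ2003}. As this is the substance of the limit theorem, we include a proof, by the method of \citet{AndersenJessen1948}.

\begin{lemma} \label{lem:averages}
If $w : \cX \to \real$ is integrable, then $w_n \to w$ almost everywhere.
\end{lemma}

\begin{proof}
Fix a rational number $q$, and call a cell $B$ \textit{heavy} if $\int_B (w-q) \dd\mu \ge 0$. Let $G_m$ be the union of the heavy cells in $\bigcup_{n \ge m} \cT_n$. These sets decrease to a set $G$, which contains $\{\limsup_n w_n > q\}$.

Let $A$ be a union of cells of some $\cT_k$. For $m \ge k$ the set $A \cap G_m$ is a countable union of heavy cells. As the partitions are nested, retaining only the maximal ones makes the union disjoint. Thus $\int_{A \cap G_m} (w-q) \dd\mu \ge 0$, and dominated convergence yields
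\[
\int_{A \cap G} (w-q) \dd\mu \ge 0 .
\]
The sets $A$ considered form an algebra that generates the Borel sets, and the inequality is preserved under monotone limits in $A$. By the monotone class theorem it holds for every Borel set $A$. The choice $A=\{w<q\}$ shows that $\{w<q\} \cap G$ is null.

Hence $\{w < q < \limsup_n w_n\}$ is null for every rational $q$, so that $\limsup_n w_n \le w$ almost everywhere. Applying this to $-w$ completes the proof.
\end{proof}

The last assertion of the next result is Proposition~4 of \citet{Brehmer2024a}.

\begin{prop} \label{prop:limit}
Let $w : \cX \to (0,\infty)$ be integrable and put $x_i^{(n)} = \int_{B_i^{(n)}} w \dd\mu$. There is a Lebesgue null set $Z$ such that, for every $\varphi \in \Mz$ with $\varphi(Z)=0$,
\begin{equation} \label{eq:limit}
S^{\cT_n}_{\mathrm{cell}} \big( x_1^{(n)},\ldots,x_{k_n}^{(n)},\varphi \big)
+ \sum_{i=1}^{k_n} \varphi(B_i^{(n)}) \log |B_i^{(n)}|
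\ \longrightarrow \ S_\mu(w,\varphi)
\end{equation}
as $n \to \infty$. In particular, \eqref{eq:limit} holds almost surely for every point process whose intensity measure has a Lebesgue density. For the unit rate Poisson process it also holds almost surely when the factors $\varphi(B_i^{(n)})$ in the displayed sum are replaced by the indicators of $\varphi(B_i^{(n)})>0$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:averages} there is a null set $Z$ outside which all $w_n$ are defined and converge to $w$. If $\varphi(Z)=0$, the left-hand side of~\eqref{eq:limit} equals $\int w \dd\mu - \int \log w_n \dd\varphi$. The last integral is a finite sum, and it converges term by term since $w>0$. If $\Lambda$ has a Lebesgue density, then $\Lambda(Z)=0$ and so $\Phi(Z)=0$ almost surely. Finally, the points of the unit rate Poisson process are almost surely distinct, so for large $n$ all its cell counts are zero or one.
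\end{proof}

\section{Discussion} \label{sec:discussion}

The original route to Theorem~\ref{thm:main} normalizes the intensity and passes through the general construction. Besides Campbell's formula, it invokes the theorem on the elicitability of expectations, the strict consistency of the logarithmic score, and the fact that $x - y\log x$ is a strict Bregman function. The normalizing terms cancel when the pieces are reassembled. The proof given here never introduces them, and it replaces the three quoted facts by $\log t \le t-1$. In fact the logical order is reversed: the strict consistency of the logarithmic score is the case of Theorem~\ref{thm:main} in which $\Phi$ has exactly one point and $\int w \dd\mu = 1$, and that of $x - y\log x$ is the case in which $\cX$ is a single point. Vanishing densities, the zero measure and infinite expected scores are covered by the same calculation. We know of no simpler proof of the full statement, but claim no novelty for its individual steps.

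For the two companion results the gain is smaller. The original proof of Proposition~\ref{prop:general} is already short. Ours rests on the same idea, and saves the separate appeal to the elicitability of expectations by treating both components in one application of~\eqref{eq:Campbell}. The reduction of Proposition~\ref{prop:limit} to cell averages is that of \citet{Brehmer2024a}, and our version is self-contained rather than shorter.

The direct argument also shows why dependence between points is harmless for consistency. The expected score difference~\eqref{eq:divergence} involves the process only through $\lambda$, so it is the same for clustered, regular and Poisson patterns. Dependence does affect the fluctuations around this value, and it must still be taken into account when observed score differences are tested for significance.

{\small
\begin{thebibliography}{99}

\bibitem[Andersen and Jessen(1948)]{AndersenJessen1948}
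Andersen, E.~S. and Jessen, B. (1948). Some limit theorems on set-functions. \textit{Danske Vid. Selsk. Mat.-Fys. Medd.}, 25, no.~5.

\bibitem[Brehmer et~al.(2024a)]{Brehmer2024a}
Brehmer, J.~R., Gneiting, T., Herrmann, M., Marzocchi, W., Schlather, M. and Strokorb, K. (2024a). Comparative evaluation of point process forecasts. \textit{Annals of the Institute of Statistical Mathematics}, 76, 47--71. Numbering as in the July 2023 version of arXiv:2103.11884.

\bibitem[Brehmer et~al.(2024b)]{Brehmer2024b}
Brehmer, J.~R., Kraus, K., Gneiting, T., Herrmann, M. and Marzocchi, W. (2024b). Enhancing the statistical evaluation of earthquake forecasts -- An application to Italy. arXiv:2405.10712.

\bibitem[Csisz\'ar(1991)]{Csiszar1991}
Csisz\'ar, I. (1991). Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. \textit{Annals of Statistics}, 19, 2032--2066.

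\bibitem[Daley and Vere-Jones(2003)]{DVJ2003}
Daley, D.~J. and Vere-Jones, D. (2003). \textit{An Introduction to the Theory of Point Processes, Volume~I}. Second edition. Springer, New York.

\bibitem[Frongillo and Kash(2021)]{FrongilloKash2021}
Frongillo, R.~M. and Kash, I.~A. (2021). General truthfulness characterizations via convex analysis. \textit{Games and Economic Behavior}, 130. arXiv:1211.3043.

\bibitem[Gneiting(2011)]{Gneiting2011}
Gneiting, T. (2011). Making and evaluating point forecasts. \textit{Journal of the American Statistical Association}, 106, 746--762.

\bibitem[Gneiting and Raftery(2007)]{GneitingRaftery2007}
Gneiting, T. and Raftery, A.~E. (2007). Strictly proper scoring rules, prediction, and estimation. \textit{Journal of the American Statistical Association}, 102, 359--378.

\bibitem[Heinrich-Mertsching et~al.(2024)]{Heinrich2024}
Heinrich-Mertsching, C., Thorarinsdottir, T.~L., Guttorp, P. and Schneider, M. (2024). Validation of point process predictions with proper scoring rules. \textit{Scandinavian Journal of Statistics}, 51. arXiv:2110.11803.

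\bibitem[Leskel\"a(2024)]{Leskela2024}
Leskel\"a, L. (2024). Information divergences and likelihood ratios of Poisson processes and point patterns. arXiv:2404.00294.

\bibitem[Ogata(1978)]{Ogata1978}
Ogata, Y. (1978). The asymptotic behaviour of maximum likelihood estimators for stationary point processes. \textit{Annals of the Institute of Statistical Mathematics}, 30, 243--261.

\bibitem[Savage(1971)]{Savage1971}
Savage, L.~J. (1971). Elicitation of personal probabilities and expectations. \textit{Journal of the American Statistical Association}, 66, 783--801.

\bibitem[Schoenberg(2005)]{Schoenberg2005}
Schoenberg, F.~P. (2005). Consistent parametric estimation of the intensity of a spatial-temporal point process. \textit{Journal of Statistical Planning and Inference}, 128, 79--93.

\bibitem[Schorlemmer et~al.(2007)]{Schorlemmer2007}
Schorlemmer, D., Gerstenberger, M.~C., Wiemer, S., Jackson, D.~D. and Rhoades, D.~A. (2007). Earthquake likelihood model testing. \textit{Seismological Research Letters}, 78, 17--29.

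\bibitem[Waagepetersen(2007)]{Waagepetersen2007}
Waagepetersen, R.~P. (2007). An estimating function approach to inference for inhomogeneous Neyman--Scott processes. \textit{Biometrics}, 63, 252--258.

\end{thebibliography}
}

\end{document}
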